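# Last-Iterate Convergence of Inf–Sup Neural Networks through Mini-Batch Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inf–sup neural network solves a PDE by training a solution network against a Lagrange multiplier network. The known error estimates contain an uncontrolled optimization gap. We prove that, for linear elliptic and parabolic problems, alternating stochastic gradient ascent and descent converges without averaging, restarts or added regularization. With a small constant learning rate and any batch size, the last iterate has mean squared error $O(1/n)$ for smooth solutions, in every dimension. This holds for two-layer tanh networks of polynomial width, under conditions on their initialization. The rate is caused by the sampling: reusing one mini-batch for both players creates a hidden penalty on the PDE residual. With exact gradients, or with independent batches, the same networks at infinite width have no algebraic rate, even for smooth solutions and even after averaging.

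## 1. Introduction

Neural PDE solvers replace a mesh by random sampling, which makes them attractive in high dimensions. The inf–sup networks of Huo and Liu [1] and Chen and Liu [2] minimize the boundary mismatch and enforce the equation through a multiplier network. Their error is bounded by the sum of an approximation error, a sampling error and an optimization gap $I_{GP}$. These bounds do not say whether training makes the error small.

Standard saddle-point theory suggests that it might not. The loss is linear in the multiplier and has curvature only on the boundary, so the interior problem is a bilinear game. On such games alternating gradient steps cycle, and sampling noise adds energy.

We show that training nevertheless converges, because of one detail of Algorithm 1 in [2]. In each epoch the multiplier is updated first, and the solution is then updated *at the same sample points*. The multiplier has just recorded the residual at those points and hands it back to the solution network. This produces damping of the same order as the noise, and we prove that the damping is the larger of the two.

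### 1.1. Related work

**Residual minimization.** Training of wide physics-informed networks is analyzed in [3, 4]. There the squared residual is part of the loss.

**Saddle-point solvers.** Liu, Osher and Li [5] prove convergence estimates for a preconditioned primal–dual flow with extrapolation and dual regularization. Zhu et al. [6] treat neural descent–ascent for objectives that are strongly concave in the dual function. Cao et al. [7] derive a residual-energy identity for adversarial training in the kernel regime. We know of no published convergence rate for the unregularized algorithm of [1, 2].

**Partial curvature.** In finite dimensions, Wang and Chizat [8] characterize local convergence of descent–ascent by an eigenvector condition, known in control theory as the Hautus test. We need this condition for finitely many modes only. Theorem 7 shows that it gives no algebraic rate by itself.

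**Implicit regularization.** Modified losses for discrete two-player dynamics are derived in [9, 10]. The importance of reusing a sample in the extragradient method is shown in [11, 12]. The computation in Lemma 2 is of this kind. Our contribution is the proof that the resulting term dominates the noise for all time and changes the order of convergence.

### 1.2. Problem Formulation and Inf–Sup Framework

Let $Q\subset\mathbb R^d$, $d\ge2$, and $\Gamma\subset\partial Q$. We consider

$$\mathcal Fu=f\ \text{ in }Q,\qquad u=g\ \text{ on }\Gamma. \tag{1.1}$$

Both $Q$ and $\Gamma$ carry their uniform probability measures, and unmarked norms of functions are $L^2$ norms. The loss is

$$\mathcal L(u,v)=\tfrac12\|u-g\|_\Gamma^2+\langle\mathcal Fu-f,v\rangle .$$

Its saddle point is the solution of (1.1) together with $v=0$ [2, Theorem 2].

### 1.3. Theoretical Foundations

We work in the wide-network regime of [13, 14]. We use the modified energy of alternating gradient steps [15], the theory of Ritt operators [16], and a ridgelet representation [17]. The resolvent estimate in Lemma 6 is a discrete relative of the analyticity of structurally damped elastic systems [18].

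### 1.4. Main Contributions

- We prove an a priori error bound with no optimization gap and no dual approximation error, and an $O(1/n)$ rate for the last iterate (Theorem 3).
- We prove that exact gradients and independent batches admit no algebraic rate (Theorem 7).
- We verify the hypotheses for tanh networks (Theorem 9) and pass to finite width with all layers trained (Theorem 10).

### 1.5. Organization of the Paper

Sections 2 and 3 describe the setting and the algorithm. Section 4 analyzes infinitely wide networks, and Section 5 treats tanh networks. Section 6 discusses limitations. Two proofs are in the appendices.

## 2. Problem Setup and Reformulation

### 2.1. Representative PDE Examples

Let $\Omega$ be a bounded domain that is smooth or convex. Let $\nu>0$, and let $\mathbf b$ be a smooth vector field. We treat two problems.

- **(E)** $Q=\Omega$, $\Gamma=\partial\Omega$, $\mathcal Fu=\mathbf b\cdot\nabla u-\nu\Delta u$, and $X=H^2(\Omega)$.
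- **(P)** $Q=\Omega\times(0,T)$, $\Gamma$ is the parabolic boundary, $\mathcal Fu=u_t+\mathbf b\cdot\nabla u-\nu\Delta u$, and $X=H^{2,1}(Q)$.

We assume that the solution $u$ lies in $X$. In both cases

$$\|U\|\le C\big(\|\mathcal FU\|+\|U\|_\Gamma\big),\qquad U\in X. \tag{2.1}$$

This follows by transposition, as in [2, Appendix A]. The solution of the adjoint problem with source $U$ belongs to $X$, so its normal derivative is square integrable on the boundary.

### 2.2. Wide Networks and Admissibility

At infinite width, networks are linear in their parameters. Accordingly, let $H,G$ be real Hilbert spaces. Let $\chi,\phi:\overline Q\to H$ and $\psi:\overline Q\to G$ be Lipschitz maps with

$$u_\theta=\langle\chi,\theta\rangle\in X,\qquad \mathcal Fu_\theta=\langle\phi,\theta\rangle,\qquad v_\tau=\langle\psi,\tau\rangle .$$

A common factor in the three maps only rescales the parameters and the learning rate. We therefore assume $\|\chi\|,\|\phi\|,\|\psi\|\le1$ pointwise. Define the compact contractions

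$$\Phi\theta=\mathcal Fu_\theta,\qquad B\theta=u_\theta|_\Gamma,\qquad J\tau=v_\tau,\qquad A=J^*\Phi ,$$

where $\Phi$ and $J$ map into $L^2(Q)$, and $B$ maps into $L^2(\Gamma)$. Define $\delta\ge0$ by $5\delta^2=\inf_Q\|\psi\|^2$.

**Definition 1.** The pair of networks is *admissible* if $\delta>0$ and there are $\lambda_0,C_0>0$ such that the finite-rank projection $\Pi=\mathbf 1_{[\lambda_0,\infty)}(AA^*)$ has the following properties.

- **(A1)** For each $\tau\in\ker\Pi$ there is $\vartheta\in H$ with
$$\langle\Phi\vartheta,J\tau\rangle\ge\|J\tau\|^2,\qquad \|\vartheta\|\le\delta\|\tau\|,\qquad \|\Phi\vartheta\|^2+\|B\vartheta\|^2\le C_0\|J\tau\|^2 .$$
- **(A2)** $BA^*\tau\ne0$ for every eigenvector $\tau$ of $AA^*$ in the range of $\Pi$.

Condition (A1) says that the primal network can cheaply produce all but finitely many dual modes as residuals. Condition (A2) says that the remaining modes are visible on the boundary. Neither asks the dual network to approximate anything. For example, a dual network consisting of one trainable constant is admissible whenever $B\Phi^*1\neq0$.

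## 3. Algorithm

### 3.1. Sampling and Empirical Loss

In epoch $n$, draw fresh independent uniform points $x_1,\dots,x_N\in Q$ and $y_1,\dots,y_N\in\Gamma$, and set

$$\widehat{\mathcal L}_n(\theta,\tau)=\frac1{2N}\sum_i(u_\theta-g)^2(y_i)+\frac1N\sum_i(\mathcal Fu_\theta-f)(x_i)\,v_\tau(x_i).$$

The update is

$$\tau_{n+1}=\tau_n+\eta\nabla_\tau\widehat{\mathcal L}_n(\theta_n,\tau_n),\qquad \theta_{n+1}=\theta_n-\eta\nabla_\theta\widehat{\mathcal L}_n(\theta_n,\tau_{n+1}). \tag{3.1}$$

This is Algorithm 1 of [2] with normalized measures, equal batch sizes, one step per player and a common constant learning rate. In the model of Section 2.2 we start from $\theta_0=0$, $\tau_0=0$. We write $u_n=u_{\theta_n}$ and $v_n=v_{\tau_n}$, and measure the error by

$$E_n=\|u_n-u\|^2+\|v_n\|^2+\|\mathcal Fu_n-f\|^2+\|u_n-g\|_\Gamma^2 .$$

### 3.2. The Hidden Penalty

Fix a comparison parameter $\theta^\circ\in H$, with residuals $\rho=\mathcal Fu_{\theta^\circ}-f$ and $\zeta=u_{\theta^\circ}|_\Gamma-g$. Put

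$$e=\theta-\theta^\circ,\quad z=(e,\tau),\quad r=\Phi e+\rho,\quad s=Be+\zeta,\quad v=J\tau,\quad \varepsilon=\eta/N .$$

On $L^2(Q)$ define $Wr=\|\psi\|^2r-JJ^*r$. The quantity $\|r\|_W^2=\langle Wr,r\rangle$ is the variance of $r(x)\psi(x)$, so $0\le W\le I$. Let

$$q=\|r\|_W^2+\tfrac32\|v\|^2+6\|s\|^2+\tfrac{\delta^2}8\|r\|^2 .$$

We write $q_n$ for its value at epoch $n$, and $q(z)$ for the quadratic form obtained when $\rho=\zeta=0$.

**Lemma 2.** *Let $\eta\le\delta/14$. Given $z_n=z$, we have $z_{n+1}=z^++\xi_{n+1}$, where*

$$\tau^+=\tau+\eta J^*r,\qquad e^+=e-\eta\big(A^*\tau^++B^*s+\varepsilon\Phi^*Wr\big). \tag{3.2}$$

*Conditionally on the past, $\xi_{n+1}$ has mean zero and $\mathbb E\|\xi_{n+1}\|^2\le\eta\varepsilon\,q_n$.*

*Proof.* Let $\hat\gamma=N^{-1}\sum r(x_i)\psi(x_i)$, $\gamma=J^*r$ and $\hat A^*\tau=N^{-1}\sum v_\tau(x_i)\phi(x_i)$. The increments of $\tau$ and $e$ are

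$$\eta\hat\gamma\qquad\text{and}\qquad-\eta\Big(\hat A^*\tau+\eta\hat A^*\hat\gamma+N^{-1}\sum s(y_i)\chi(y_i)\Big).$$

Separating the diagonal of the double sum $\hat A^*\hat\gamma$ gives $\mathbb E\hat A^*\hat\gamma=A^*\gamma+N^{-1}\Phi^*Wr$. This proves (3.2).

We have $\hat A^*\hat\gamma-A^*\gamma=\hat A^*(\hat\gamma-\gamma)+(\hat A^*-A^*)\gamma$, so the variance of $\hat A^*\hat\gamma$ is at most $4\|r\|^2/N$. Hence

$$\mathbb E\|\xi_{n+1}\|^2\le\frac{\eta^2}N\Big[\|r\|_W^2+\big(\|v\|+\|s\|+2\eta\|r\|\big)^2\Big].$$

The last square is at most $\frac32\|v\|^2+6\|s\|^2+24\eta^2\|r\|^2$, and $24\eta^2\le\delta^2/8$. ∎

Thus the mean step is an alternating step for the augmented Lagrangian $\mathcal L+\frac\varepsilon2\|\mathcal Fu-f\|_W^2$. Its linear part is

$$P=\begin{pmatrix}I-\eta D-\eta^2A^*A&-\eta A^*\\ \eta A&I\end{pmatrix},\qquad D=B^*B+\varepsilon\Phi^*W\Phi .$$

## 4. Error Analysis

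In this section the pair of networks is admissible. Constants $C$ do not depend on $\eta$, $N$, $n$ or the data. Constants $C'$ may depend on $\eta$ and $N$.

**Theorem 3.** *There is $\eta_0>0$ such that the following hold for all $0<\eta\le\eta_0$ and all $N\ge1$.*

*(1) For every solution $u\in X$ and every $n\ge1$,*

$$\frac1n\sum_{k<n}\mathbb E\,E_k\le C\inf_{\theta\in H}\Big\{\frac{N\|\theta\|^2}{\eta^2n}+\frac{N^2}{\eta^2}\|u_\theta-u\|_X^2\Big\}.$$

*(2) If $u=u_{\theta^*}$ for some $\theta^*\in H$, then $E_n\to0$ almost surely, and*

$$\mathbb E\,E_n\le\frac{C'\|\theta^*\|^2}n\qquad\text{for every }n\ge1 .$$

Per step, the penalty removes about $2\eta\varepsilon\|r\|_W^2$ from $\|z\|^2$. The noise adds up to about $\eta\varepsilon(\|r\|_W^2+\|v\|^2)$. Decreasing $\eta$ or increasing $N$ does not change this ratio. We must therefore show that $\|v\|$ is smaller than $\|r\|_W$ on average over time, and we do so one frequency at a time.

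### 4.1. Stability at a Fixed Frequency

We complexify all spaces. Condition (A1) persists with a real part on the left, by treating real and imaginary parts separately.

**Lemma 4.** *Let $\omega\in\mathbb R$, and suppose that $z=(e,\tau)$ and $p=(p_1,p_2)$ satisfy*

$$i\omega\tau=Ae+J^*h_1+p_2,\qquad i\omega e=-A^*\tau+\Phi^*h_2+B^*h_3+p_1. \tag{4.1}$$

*Put $\mathcal R=\|Be\|+\sum_j\|h_j\|+(\|p\|\|z\|)^{1/2}$. Then, uniformly in $\omega$,*

$$\|J\tau\|\le\tfrac12\|\Phi e\|_W+C\mathcal R,\qquad\|\Phi e\|\le\tfrac1{2\delta}\|\Phi e\|_W+C\mathcal R, \tag{4.2}$$

$$|\omega|\,\|z\|^2\le2\big(\|\Phi e\|+\mathcal R\big)\big(\|J\tau\|+\mathcal R\big). \tag{4.3}$$

*Proof.* **Step 1: the modes in the range of $\Pi$.** The operator $\mathbb Az=(-A^*\tau,Ae)$ is compact and skew-adjoint. Let $\boldsymbol\Pi$ be its spectral projection for the finitely many eigenvalues of modulus at least $\sqrt{\lambda_0}$. By (A2), the map $z\mapsto Be$ is injective on each of these eigenspaces. Choose $c>0$ so that each of these eigenvalues is at distance at least $2c$ from the rest of the spectrum.

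If $i\omega$ is at distance at least $c$ from all of them, then $\|\boldsymbol\Pi z\|\le c^{-1}\|(i\omega-\mathbb A)z\|$. Otherwise $z$ is within $c^{-1}\|(i\omega-\mathbb A)z\|$ of one of the eigenspaces. In both cases

$$\|\boldsymbol\Pi z\|\le C\big(\|Be\|+\|(i\omega-\mathbb A)z\|\big).$$

We use this when $\|p\|\le\|z\|$, and use $\|\boldsymbol\Pi z\|\le\|z\|$ otherwise. The result is

$$\|\Pi\tau\|+\|\Pi Ae\|\le2\|\boldsymbol\Pi z\|\le C\mathcal R. \tag{4.4}$$

**Step 2: the residual.** Condition (A1) implies $\|J(I-\Pi)\|\le\delta$. Therefore

$$5\delta^2\|\Phi e\|^2\le\|\Phi e\|_W^2+\|J^*\Phi e\|^2\le\|\Phi e\|_W^2+\delta^2\|\Phi e\|^2+C\mathcal R^2 .$$

This gives the second bound in (4.2).

**Step 3: the multiplier.** Let $U=\|\Phi e\|+\mathcal R$ and $V=\|J\tau\|+\mathcal R$. Pairing the equations (4.1) with $\tau$ and $e$ gives $|\omega|\|\tau\|^2\le UV$ and $|\omega|\|e\|^2\le UV$. This proves (4.3).

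Choose $\vartheta$ by (A1) for $\tau'=(I-\Pi)\tau$. The second equation in (4.1) and (4.4) give

$$\|J\tau'\|^2\le|\langle\vartheta,A^*\tau\rangle|+\|\Phi\vartheta\|\|\Pi\tau\|\le\delta|\omega|\|\tau\|\|e\|+C\mathcal R\|J\tau'\|+\mathcal R^2 .$$

Since $|\omega|\|\tau\|\|e\|\le UV$, we obtain $V\le(\delta UV)^{1/2}+C\mathcal R$. Hence $V\le\delta U+C\mathcal R$, and Step 2 completes the proof. ∎

### 4.2. The Mean Dynamics

Write $Y(z)=\|\Phi e\|+\|J\tau\|+\|Be\|$, so that $Y^2$ is comparable to $q$. From now on $\eta\le\eta_0$, where $\eta_0$ is small and independent of $N$.

**Lemma 5.** *We have $\|P^n\|\le2$ for all $n$, and*

$$\sum_{n\ge0}q(P^nz)\le\frac{15}{16}\,\frac{\|z\|^2}{\eta\varepsilon}.$$

*Proof.* **Step 1: energy.** Let

$$\mathcal E(z)=\|z\|^2+\eta\langle Ae,\tau\rangle-\tfrac\eta2\langle De,e\rangle=(1+O(\eta))\|z\|^2 .$$

Write $(e_n,\tau_n)=P^nz$ and $\bar e_n=\frac12(e_n+e_{n+1})$. Pair the equation for $e_{n+1}-e_n$ with $2\bar e_n$, and use $2\eta A\bar e_n=\tau_{n+2}-\tau_n$. This gives

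$$\mathcal E(P^{n+1}z)=\mathcal E(P^nz)-2\eta\langle D\bar e_n,\bar e_n\rangle .$$

Hence $\|P^n\|\le2$, and this also holds when $\varepsilon=0$. With $\Lambda^2=\|z\|^2/(\eta\varepsilon)$ we obtain

$$\sum_{n\ge0}\Big(\|\Phi\bar e_n\|_W^2+\varepsilon^{-1}\|B\bar e_n\|^2\Big)\le\big(\tfrac12+C\eta\big)\Lambda^2. \tag{4.5}$$

**Step 2: reflection in time.** For $n\ge0$ let $(e'_n,\tau'_n)=P^n(e_0,-\tau_1)$, and set $e_{-n}=e'_n$ and $\tau_{1-n}=-\tau'_n$. This agrees with the given values of $e_0,\tau_0,\tau_1$. The extended sequence is bounded by $C\|z\|$. For all $n\in\mathbb Z$ it satisfies

$$\tau_{n+1}-\tau_n=\eta Ae_n,\qquad e_{n+1}-e_n=-\eta A^*\tau_{n+1}-\eta D\tilde e_n, \tag{4.6}$$

where $\tilde e_n=e_n$ for $n\ge0$ and $\tilde e_n=-e_{n+1}$ for $n<0$. The bound (4.5) also holds for the sum over $n<0$.

**Step 3: Fourier transform.** Let $c_n=\exp(-\alpha|n|)$ with $0<\alpha\le1$. For a sequence $a$, write $|a|^2=\sum_{\mathbb Z}c_n^2\|a_n\|^2$, and define $|a|_W$ likewise.

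The sequences $c_ne_n$, $c_n\tau_n$, $c_n\tilde e_n$ satisfy (4.6) up to errors $\eta p_n$ with $\|p_n\|\le C\alpha c_n\|z\|/\eta$. The product of the $\ell^2$ norms of $(p_n)$ and $(c_ne_n,c_n\tau_n)$ is therefore at most $C\|z\|^2/\eta=C\varepsilon\Lambda^2$, uniformly in $\alpha$.

Take Fourier series in $n$, with variable $t\in[-\pi,\pi]$, and multiply the transform of $c_n\tau_n$ by $\exp(it/2)$. The equations take the form (4.1) with $\omega=2\eta^{-1}\sin(t/2)$ and $h_1=0$. Up to unimodular factors, $h_2$ and $h_3$ are the transforms of $\varepsilon c_nW\Phi\tilde e_n$ and $c_nB\tilde e_n$. By (4.2), Parseval's identity and the Cauchy–Schwarz inequality,

$$|J\tau|\le\tfrac12|\Phi e|_W+C\mathcal R,\qquad|\Phi e|\le\tfrac1{2\delta}|\Phi e|_W+C\mathcal R, \tag{4.7}$$

where now $\mathcal R=|Be|+\varepsilon|\Phi e|+\sqrt\varepsilon\,\Lambda$.

**Step 4: the constants.** Let $S=|\Phi e|+|J\tau|+|Be|$, which is finite. By (4.6), $|e-\bar e|\le C\eta S$. The two halves of (4.5) then give

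$$|\Phi e|_W\le(1+C\eta)\Lambda+C\eta S,\qquad|Be|\le C\sqrt\eta\,\Lambda+C\eta S .$$

With (4.7) this yields $S\le C\Lambda$ for small $\eta$. Up to errors $C\sqrt\eta\,\Lambda$, we thus have $|J\tau|\le\Lambda/2$, $|\Phi e|\le\Lambda/(2\delta)$ and $|Be|=0$. By (4.5), the terms with $n\ge0$ contribute at most $(\frac12+C\eta)\Lambda^2$ to $|\Phi e|_W^2$. Letting $\alpha\to0$, we conclude that

$$\sum_{n\ge0}q(P^nz)\le\Big(\frac12+\frac38+\frac1{32}+C\sqrt\eta\Big)\Lambda^2\le\frac{15}{16}\Lambda^2.\qquad∎$$

**Lemma 6.** *(1) We have $q(P^nz)\le C'\|z\|^2/(n+1)$.*

*(2) Let $z'_k$ follow (3.2) from $z'_0=0$, and let $\mathsf d=\|\rho\|+\|\zeta\|$. Then $\sum_{k<n}Y(z'_k)^2\le Cn\,\mathsf d^2/\varepsilon^2$.*

*Proof.* Let $\lambda=\exp(it)$ with $|t|\le\pi$. Suppose that $\lambda z=z^++y$, where $z^+$ is given by (3.2). After multiplying $\tau$ by $\exp(it/2)$, we obtain (4.1) with $\omega=2\eta^{-1}\sin(t/2)$ and

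$$h_1=\rho,\qquad(h_2,h_3)=-\exp(-it/2)\,(\varepsilon Wr,\,s),\qquad\|p\|\le2\|y\|/\eta .$$

By (4.2), $Y(z)^2\le C(\varepsilon^{-1}\langle De,e\rangle+\mathsf d^2+\|p\|\|z\|)$. Pairing (4.1) with its unknowns and taking real parts gives

$$\cos(t/2)\,\langle De,e\rangle\le C\,\mathsf d\,Y(z)+\|p\|\|z\| .$$

For $|t|\le\pi/2$ it follows that

$$Y(z)^2\le C\Big(\frac{\mathsf d^2}{\varepsilon^2}+\frac{\|y\|\|z\|}{\eta\varepsilon}\Big). \tag{4.8}$$

For $|t|>\pi/2$, the bound $\|P-I\|\le C\eta$ gives $\|z\|\le C(\mathsf d+\|y\|)$, so (4.8) holds as well.

(1) Take $\mathsf d=0$. Since $|\lambda-1|=\eta|\omega|$, estimates (4.3) and (4.8) give

$$|\lambda-1|\,\|z\|\le C\varepsilon^{-1}\|(\lambda-P)z\| .$$

The operator $P$ is power bounded, so its spectral points on the unit circle are approximate eigenvalues. Hence $1$ is the only possible such point, and $\|(\lambda-P)^{-1}\|\le C'/|\lambda-1|$ on the rest of the circle.

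This bound extends to $|\lambda|>1$. If $|\lambda|-1$ is a small fraction of $|\lambda/|\lambda|-1|$, use a Neumann series around $\lambda/|\lambda|$. Otherwise use $\|(\lambda-P)^{-1}\|\le2/(|\lambda|-1)$.

The bound for $|\lambda|>1$ is Ritt's condition, which implies $\|(I-P)P^n\|\le C'/(n+1)$ [16]. Now apply (4.8) to $P^nz$, with $\lambda=1$ and $y=(I-P)P^nz$.

(2) Set $\rho$ and $\zeta$ to zero after $n$ steps. The sequence $(\Phi e'_k,J\tau'_k,Be'_k)$ is then square summable by Lemma 5. By the proof of (1), the series $\sum z'_k\lambda^{-k}$ extends continuously from $|\lambda|>1$ to the unit circle minus $\{1\}$. There it solves $\lambda z=z^+$ with data $(\rho,\zeta)\sum_{k<n}\lambda^{-k}$. Apply (4.8) with $y=0$, and then Parseval's identity. ∎

### 4.3. Error Estimation

*Proof of Theorem 3.* By Lemma 2,

$$z_n=P^nz_0+z'_n+\sum_{m<n}P^{n-1-m}\xi_{m+1}.$$

Let $a_n=\mathbb Eq_n$, let $\bar q_n$ be the value of $q$ at $P^nz_0+z'_n$, and let $k_{m,j}=\mathbb E\,q(P^{j-1}\xi_{m+1})$. Martingale differences are orthogonal, so Lemmas 2 and 5 give

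$$a_n=\bar q_n+\sum_{j=1}^nk_{n-j,j},\qquad\sum_{j\ge1}k_{m,j}\le\tfrac{15}{16}\,a_m. \tag{4.9}$$

Summing, and using Lemmas 5 and 6(2), we obtain

$$\sum_{k<n}a_k\le16\sum_{k<n}\bar q_k\le C\Big(\frac{\|z_0\|^2}{\eta\varepsilon}+\frac{n\,\mathsf d^2}{\varepsilon^2}\Big).$$

Here $z_0=(-\theta^\circ,0)$ and $\mathsf d\le C\|u_{\theta^\circ}-u\|_X$. By (2.1), $E_n\le Cq_n$. This proves (1).

For (2), take $\theta^\circ=\theta^*$, so that $\mathsf d=0$. Then $\sum\mathbb EE_n<\infty$, and $E_n\to0$ almost surely. For later use we note that, for any starting point $z_0$,

$$\mathbb E\|z_n\|^2\le4\|z_0\|^2+4\eta\varepsilon\sum_ma_m\le C\|z_0\|^2. \tag{4.10}$$

It remains to bound each $a_n$. Normalize $\|z_0\|=1$.

**Step 1: decay of the noise.** We have $P^*=\Sigma P\Sigma$ with $\Sigma=\operatorname{diag}(I,-I)$, so Lemma 6(1) also holds for $P^*$. For $\|z\|\le1$, the function $x\mapsto\langle(\phi(x),0),P^{*j}z\rangle$ therefore has $L^2$ norm at most $C'(j+1)^{-1/2}$. Its Lipschitz constant is at most $C$.

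Balls of radius $h\le1$ centered in $Q$, or on $\Gamma$, have probability at least $ch^d$. Hence the supremum of this function is at most $C'(j+1)^{-1/(d+2)}$. By duality, the same bound holds for $\|P^j(\phi(x),0)\|$. The same argument applies to $(\chi(y),0)$ and $(0,\psi(x))$.

The increment $z_{m+1}-z_m$ is a linear combination of such vectors. The sum of the moduli of its coefficients has second moment at most $Ca_m$, and $\xi_{m+1}$ is this increment after centering. Split $P^{j-1}$ into two halves, and apply Lemma 6(1) to the outer half. We find

$$k_{m,j}\le\bar k_j\,a_m,\qquad\bar k_j=C'j^{-1-2/(d+2)}.$$

**Step 2: a renewal inequality.** Choose $j_0$ with $\sum_{j>j_0}\bar k_j\le\frac1{64}$, and then $\varrho\in(0,1)$ with $\frac{15}{16}\varrho^{-j_0}\le\frac{31}{32}$. The sequence $b_n=\sum_{i\le n}\varrho^{n-i}a_i$ is summable, and $b_n\ge a_n$.

Split (4.9) at $j_0$ and use $\bar q_n\le C'/(n+1)$. This gives

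$$b_n\le\frac{C'}{n+1}+\frac{31}{32}\,b_n+\sum_{j_0<j\le n}\bar k_jb_{n-j}.$$

Absorb the middle term, multiply by $n$, and write $n=(n-j)+j$ in the sum. Then

$$nb_n\le C'+\tfrac12\max_{i<n}ib_i+32\Big(\sup_jj\bar k_j\Big)\sum_ib_i .$$

Hence $\sup_nnb_n\le C'$, which proves (2). ∎

### 4.4. Training without a Shared Batch

**Theorem 7.** *Assume $\psi\in C^\infty(\overline Q;G)$ and $\eta\le\eta_0$. Modify (3.1) by using exact gradients, or independent batches for the two players. Let $\tilde u_n$ be any prescribed convex combination of $u_0,\dots,u_n$. Then there is a solution $u\in C_c^\infty(Q)$ such that*

$$\limsup_{n\to\infty}n^\alpha\,\mathbb E\|\tilde u_n-u\|^2=\infty\qquad\text{for every }\alpha>0 .$$

*Such $u$ form a residual subset of the space $C_K^\infty$ of smooth functions supported in any fixed closed ball $K\subset Q$.*

*Proof.* In both variants the mean iterates follow (3.2) with $\varepsilon=0$. Take $\theta^\circ=0$ and $u\in C_K^\infty$, so that $\rho=-\mathcal Fu$ and $\zeta=0$. Power boundedness gives

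$$\|\mathbb E\tilde u_n\|\le Cn\|J^*\mathcal Fu\| .$$

The maps $T_nu=n^\alpha(u-\mathbb E\tilde u_n)$ are linear and continuous from the Fréchet space $C_K^\infty$ to $L^2$. Suppose that they are pointwise bounded on a nonmeager set. The Banach–Steinhaus theorem then gives $j$ with $\|T_nu\|\le C\|u\|_{C^j}$ for all $n$ and $u$.

Take $u=\varphi\cos(kx_1)$ with a fixed $0\ne\varphi\in C_K^\infty$. Since $\psi$ is smooth, integration by parts shows that $\|J^*\mathcal Fu\|$ decays faster than every power of $k$. For $n=\lceil k^{(j+1)/\alpha}\rceil$ and large $k$ we get $ck^{j+1}\le Ck^j$, a contradiction.

Intersect the resulting residual sets over rational $\alpha>0$, and apply Jensen's inequality. ∎

## 5. Error Bounds for tanh Networks

Let $\sigma=\tanh$ and $\tilde x=(x,1)$. For even $M$ and $\beta>0$, consider

$$u_\theta(x)=c+\frac1{\sqrt M}\sum_{j=1}^Ma_j\sigma(w_j\cdot\tilde x),\qquad v_\tau(x)=c'+\frac\beta{\sqrt M}\sum_{j=1}^Ma'_j\sigma(w'_j\cdot\tilde x). \tag{5.1}$$

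All parameters are trained. Initially $c=c'=0$, and the neurons come in pairs with equal hidden weights and outer weights $\pm1$. Both networks thus start at zero.

The hidden weights of the pairs are independent, with laws $\mu$ and $\mu'$ on $\mathbb R^{d+1}$. The dual law $\mu'$ has moments of all orders; for example, it may be Gaussian or uniform. The primal law has a density satisfying

$$\int|w|^{12}d\mu<\infty,\qquad\mu(w)\ge c_0(1+|w|)^{-\ell}\quad\text{for some }c_0,\ell>0. \tag{5.2}$$

A Student law with more than twelve degrees of freedom is an example.

Put $\mathsf n_w(x)=(\sigma(w\cdot\tilde x),\,\sigma'(w\cdot\tilde x)\tilde x)\in\mathbb R^{d+2}$. Before normalization, the limiting feature maps are

$$\chi=(1,\mathsf n)\in H=\mathbb R\oplus L^2(\mu;\mathbb R^{d+2}),\qquad\phi=\mathcal F\chi,\qquad\psi=(1,\beta\mathsf n)\in G=\mathbb R\oplus L^2(\mu';\mathbb R^{d+2}).$$

The maps $\chi$ and $\phi$ are Lipschitz. The map $\psi$ is smooth, and $\|\psi\|\ge1$.

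**Lemma 8.** *There is an integer $m$ such that every function in $H^m(Q)$ equals $u_\theta$ for some $\theta\in H$. Moreover, there is a bounded linear map $R:H^m(Q)\to H$ with $\Phi Rh=h$ and $\|BRh\|\le C\|h\|_{L^2}$.*

*Proof.* Fix an integer $k$ with $2k>\ell+2d+2$. Let $U\in H^{2k}(\mathbb R^d)$ be supported in a fixed ball. The Fourier transform $\hat\sigma$ is smooth and nonzero on $(1,2)$. Choose $\varphi\in C_c^\infty(1,2)$ with $(2\pi)^d\int\varphi\hat\sigma\,\omega^{-d}d\omega=1$. For $w=(y,b)\in\mathbb R^d\times\mathbb R$, set

$$\gamma(w)=\int\hat U(\omega y)\varphi(\omega)\exp(-i\omega b)\,d\omega .$$

Each derivative of $\hat U$ at $y$ is bounded by $C(1+|y|)^{-2k}\|U\|_{H^{2k}}$. Integrating by parts $k$ times gives $|\gamma(w)|\le C(1+|w|)^{-k}\|U\|_{H^{2k}}$. Integrating first in $b$ and then in $y$ gives

$$\int\gamma(w)\sigma(w\cdot\tilde x)\,dw=\iint\hat U(\omega y)\varphi(\omega)\hat\sigma(\omega)\exp(i\omega y\cdot x)\,d\omega\,dy=U(x).$$

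By (5.2), $\operatorname{Re}\gamma/\mu\in L^2(\mu)$. Hence $U=u_\theta$ on $Q$, where $\theta$ is linear in $U$ and $\|\theta\|\le C\|U\|_{H^{2k}}$. Extension from $Q$ proves the first claim with $m=4k$.

Now let $h\in H^m(Q)$. Extend it by Stein's operator, which is bounded on both $L^2$ and $H^m$. Cut it off to have compact support in a ball, or cylinder, whose interior contains $\overline Q$. On that domain solve $\mathcal FU=h$ with zero boundary and initial data.

Standard regularity theory [19] gives $\|U\|_{H^1}\le C\|h\|_{L^2(Q)}$ and $\|U\|_{H^{2k}}\le C\|h\|_{H^m(Q)}$. Cut off $U$ outside $\overline Q$, and let $Rh$ be the parameter constructed above. The trace theorem bounds $BRh$. ∎

**Theorem 9.** *The limiting pair of networks is admissible in each of the following cases.*

*(1) The problem is (P), or (E) with $\mathbf b=0$. The law $\mu$ is any fixed law satisfying (5.2), dilated by a factor $\varsigma>0$ outside a discrete set. All sufficiently small $\varsigma$ are allowed. The scale $\beta$ is sufficiently small, depending on $\varsigma$.*

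*(2) The problem is (E) or (P), and $\beta>0$ is arbitrary. The density $\mu$ is proportional to $\mu_0+\pi$, where $\mu_0$ satisfies (5.2) and $\pi$ lies in a dense $G_\delta$ subset of the nonnegative cone of $L^1((1+|w|)^{12}dw)$.*

*Proof.* In (A1) we take $\vartheta=RJ\tau$. It then suffices that $\|RJ(I-\Pi)\|\le\delta$.

(1) Suppose first that $B\Phi^*1\ne0$, and let $\mathbf e=(1,0)\in G$. As $\beta\to0$, the operator $J$ converges in $\mathcal L(G,H^m)$ to $\tau\mapsto\langle\mathbf e,\tau\rangle1$. Hence $AA^*\to\|\Phi^*1\|^2\,\mathbf e\otimes\mathbf e$.

With $\lambda_0=\frac12\|\Phi^*1\|^2$ we get $\Pi\to\mathbf e\otimes\mathbf e$ in norm. Thus $RJ(I-\Pi)\to0$, while $\delta$ stays bounded below. Also, $\Pi$ has rank one and $BA^*\Pi\mathbf e\to B\Phi^*1\ne0$. So (A1) and (A2) hold for small $\beta$.

It remains to examine

$$(B\Phi^*1)(y)=\mathbb E_w\mathbb E_x\,\mathcal F_x\big[\mathsf n_{\varsigma w}(x)\cdot\mathsf n_{\varsigma w}(y)\big],$$

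where $x$ is uniform in $Q$ and $w$ has the undilated law. The function $\tanh$ and its derivatives are bounded on $\{|\operatorname{Im}z|\le|\operatorname{Re}z|\}$, so this expression is analytic in $\varsigma>0$. It suffices to show that it is nonzero for small $\varsigma$. With $l_x=w\cdot\tilde x$, the bracket equals

$$1+x\cdot y+\varsigma^2\big[l_xl_y-(l_x^2+l_y^2)(1+x\cdot y)\big]+O(\varsigma^4).$$

By (5.2), the remainder and its first two $x$-derivatives may be integrated in $w$.

For (P), the limit of $B\Phi^*1$ as $\varsigma\to0$ is a linear function whose time coefficient is $1$. For (E) with $\mathbf b=0$, the limit of $\varsigma^{-2}B\Phi^*1$ is an affine function with constant term $2\nu\,\mathbb E|\nabla l_x|^2>0$. Neither vanishes identically on $\Gamma$, because $\Gamma$ lies in no hyperplane.

(2) The operator $J$ is bounded into $H^{m+1}(Q)$, so $RJ$ is compact. The identity $\|J\tau\|^2=\langle RJ\tau,A^*\tau\rangle$ shows that $RJ$ vanishes on $\ker A^*$. As $\lambda_0\to0$, the projection $I-\Pi$ converges strongly to the projection onto $\ker A^*$. Hence $\|RJ(I-\Pi)\|\to0$, and (A1) holds for small $\lambda_0$.

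Appendix A shows that, for $\pi$ in a dense $G_\delta$ set, (A2) holds for every $\lambda_0$. ∎

For these networks Theorem 3(2) applies to every $u\in C^\infty(\overline Q)$, and Theorem 7 applies as well. Smooth functions are dense in $X$, so the bound in Theorem 3(1) tends to zero for every $u\in X$. The last-iterate rate also holds at finite width.

**Theorem 10.** *In either case of Theorem 9, let $u\in H^m(Q)$, $0<\eta\le\eta_0$ and $N\ge1$. Train the networks (5.1) by (3.1). There is a constant $C$, independent of $n$ and $M$, with the following property. If $M\ge n^{44}$, there is an event $\mathcal A$ of probability at least $1-C/n$ such that*

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\big(\|u_n-u\|^2+\|v_n\|^2+\|\mathcal Fu_n-f\|^2+\|u_n-g\|_\Gamma^2\big)\Big]\le\frac Cn .$$

The proof is in Appendix B. We have not optimized the exponent $44$.

**Remark 1.** Suppose, as in [2], that the gap is taken over bounded classes, with $|v_\tau|\le K$ and $|\mathcal Fu_\theta-f|\le K$. Evaluated on a fresh batch, it satisfies $\mathbb EI_{GP}\le\mathbb E(\frac12E_n+2K\sqrt{E_n})$. Theorem 3(2) therefore gives $\mathbb EI_{GP}\le C'n^{-1/2}$.

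**Remark 2.** The bound in Theorem 3(1) grows with $N$, and Theorem 7 shows that the rate is lost at $N=\infty$. Chen and Liu report their best convergence at an intermediate sampling density [2, Section 6.1]. Our results suggest an explanation, although their experiments use deep networks and RMSprop.

## 6. Discussion and Outlook

For the linear problems considered here, inf–sup training converges at a rate whose exponent does not depend on the dimension. The shared mini-batch damps all but finitely many modes, and the boundary loss damps the rest. In practice, this means that the two players should not be given separate batches.

The results have limits. They concern the wide-network regime and one step per player. The constants depend on the dimension, and we do not claim that this dependence is polynomial. Theorem 9 uses polynomial tails for the primal initialization, together with either a small dual scale or a generic law. Gaussian initialization of both wide networks, adaptive optimizers and nonlinear equations are not covered.

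## Appendix A. Genericity of (A2)

For $y\in\mathbb R^{d+2}$, put $A_wy=J^*\mathcal F(y\cdot\mathsf n_w)$ and $B_wy=(y\cdot\mathsf n_w)|_\Gamma$. Since $\mathcal F1=0$,

$$S_\mu:=AA^*=\int A_wA_w^*\,d\mu,\qquad O_\mu:=BA^*=\int B_wA_w^*\,d\mu .$$

These formulas make sense for finite measures with twelve moments, and they are continuous in the weighted total variation norm. Normalizing $\mu$ only multiplies both operators by a constant.

Call an eigenvector $\tau$ of $S_\mu$ *hidden* if $O_\mu\tau=0$. Fix $\lambda_0>0$, and let $h(\mu)$ be the dimension of the span of the hidden eigenvectors with eigenvalues at least $\lambda_0$. Since $S_\mu$ is compact, $h(\mu)$ is finite, and the condition $h=0$ is open under norm perturbations of $(S_\mu,O_\mu)$. By Baire's theorem, applied with $\lambda_0=1,\frac12,\frac13,\dots$, it suffices to prove that this condition is dense.

**Step 1: $B_w$ is injective for almost every $w$.** If $B_w(y_0,y')=0$, then

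$$\tfrac12y_0\sinh(2w\cdot\tilde x)+y'\cdot\tilde x=0\quad\text{on }\Gamma .$$

Choose distinct points $x_0,\dots,x_{d+1}\in\Gamma$ such that $\tilde x_1,\dots,\tilde x_{d+1}$ form a basis, and write $\tilde x_0=\sum c_i\tilde x_i$. Then

$$y_0\Big[\sinh(2w\cdot\tilde x_0)-\sum c_i\sinh(2w\cdot\tilde x_i)\Big]=0 .$$

Exponentials with distinct frequencies are linearly independent, so the bracket is a nonzero analytic function of $w$. Outside its zero set, $y_0=0$, and then $y'=0$.

**Step 2: one extra neuron lowers $h$.** Let $\tau_0$ be hidden, with eigenvalue at least $\lambda_0$. The analytic function $w\mapsto A_w^*\tau_0$ is not identically zero. Fix $w$ such that $A_w^*\tau_0\ne0$ and $B_w$ is injective.

For small $t>0$, let $\tau$ be hidden for $\mu+t\delta_w$, with eigenvalue $\lambda\ge\lambda_0$. With $y=tA_w^*\tau$,

$$(\lambda-S_\mu)\tau=A_wy,\qquad O_\mu\tau+B_wy=0 .$$

The number $\lambda$ is within $Ct$ of one of the finitely many eigenvalues $\lambda_j\ge\lambda_0/2$ of $S_\mu$. We claim that $y=0$.

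If $\lambda\ne\lambda_j$, then $\mathcal T(\lambda)y=0$, where $\mathcal T(\lambda)=B_w+O_\mu(\lambda-S_\mu)^{-1}A_w$. The function $\det(B_w^*\mathcal T(\lambda))$ is meromorphic on $\mathbb C\setminus\{0\}$ and has a nonzero limit at infinity. It therefore has no zeros in a punctured neighborhood of $\lambda_j$, and $y=0$ for small $t$.

If $\lambda=\lambda_j$, then $A_wy\perp\ker(\lambda_j-S_\mu)$. The component of $\tau$ orthogonal to this kernel has norm at most $C|y|$. Hence $|y|^2=t\langle\tau,A_wy\rangle\le Ct|y|^2$, and again $y=0$.

So $\tau$ is hidden for $\mu$ and satisfies $A_w^*\tau=0$. It follows that $h(\mu+t\delta_w)<h(\mu)$.

After finitely many arbitrarily small steps, $h=0$. By openness, the added point masses can be replaced by concentrated densities. This proves density. ∎

## Appendix B. Proof of Theorem 10

We may assume that $n$ is large. By Lemma 8, $u=u_{\theta^*}$ in the limiting model. Let $z_k$ be the limiting iterates, with $\theta^\circ=\theta^*$, driven by the same batches. Then $z_{k+1}=\hat P_kz_k$, where the $\hat P_k$ are independent, identically distributed linear maps.

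**Step 1: initialization.** Consider the inner products of the initial parameter gradients of $u_\theta(x)$ and $\mathcal Fu_\theta(x)$ at two points, and those of $v_\tau(x)$. They are empirical means whose expectations are the corresponding inner products of $\chi$, $\phi$ and $\psi$.

The summands are bounded and Lipschitz in the two points, with square-integrable constant $C(1+|w|)^5$. For such a class the expected uniform deviation is $O(M^{-1/2})$ [20, Example 19.7 and Corollary 19.35].

Let $\mathcal A_0$ be the event that all these deviations are at most $M^{-1/8}$ and all hidden weights have norm at most $M^{1/8}$. Markov's inequality gives $\mathbb P(\mathcal A_0^c)\le CM^{-3/8}$.

On $\mathcal A_0$, consider parameters within distance $M^{1/8}$ of their initial values. The parameter Hessians of $u_\theta(x)$, $\mathcal Fu_\theta(x)$ and $v_\tau(x)$ are block diagonal, with norm at most $CM^{-1/2}M^{3/8}=CM^{-1/8}$. The gradients are therefore bounded by $C$.

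**Step 2: a comparison sequence.** Each update in (3.1) is a combination of parameter gradients at the sample points. Its coefficients are sampled values of $\mathcal Fu_k-f$, $v_{k+1}$ and $u_k-g$. Define $(\tilde\theta_k,\tilde\tau_k)\in H\times G$, starting from zero, by using the same coefficients with $\psi,\phi,\chi$ in place of the gradients.

Suppose that, within the first $n$ epochs, all coefficients used so far are at most $C_1n$ in modulus. The parameters have then moved by at most $Cn^2\le M^{1/8}$. Along the way, all inner products of gradients are within $CM^{-1/8}n^2$ of their limits. Summing the increments shows that $u_k$, $\mathcal Fu_k$ and $v_k$ are uniformly within

$$\Delta=CM^{-1/8}n^4\le Cn^{-3/2}$$

of $\langle\chi,\tilde\theta_k\rangle$, $\langle\phi,\tilde\theta_k\rangle$ and $\langle\psi,\tilde\tau_k\rangle$.

Let $\tilde z_k=(\tilde\theta_k-\theta^*,\tilde\tau_k)$, and let $k_*$ be the first $k$ with $\|\tilde z_k\|>n$. For a suitable $C_1$, induction over half-steps shows that the coefficient bound holds in every epoch $k<\min(k_*,n)$. For these $k$,

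$$\tilde z_{k+1}=\hat P_k\tilde z_k+p_{k+1},\qquad\|p_{k+1}\|\le C\Delta .$$

**Step 3: stability.** Define $z''_k$ by this recursion, with $p_{k+1}$ replaced by zero when $k\ge k_*$ or when $\mathcal A_0$ fails. Each $p_{k+1}$ is independent of the later batches. Duhamel's formula and (4.10) give

$$\big(\mathbb E\|z''_k-z_k\|^2\big)^{1/2}\le Cn\Delta\le Cn^{-1/2},\qquad k\le n .$$

In particular $\mathbb E\|z''_k\|^2\le C$. On $\mathcal A_0$ we have $z''_k=\tilde z_k$ for $k\le k_*$, so

$$\mathbb P(\mathcal A_0,\ k_*\le n)\le\sum_{k\le n}\mathbb P(\|z''_k\|>n)\le C/n .$$

Let $\mathcal A=\mathcal A_0\cap\{k_*>n\}$. On this event, the squared error of the finite networks is at most $C(E_n+\|z''_n-z_n\|^2+\Delta^2)$, where $E_n$ is the error of the limiting model. Theorem 3(2) completes the proof. ∎
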